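# A SHORT PROOF OF THE SPECTRAL THEOREM FOR AN AUGMENTED BLOCK DIAGONAL PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Golub, Greif, and Varah on the eigenvalues of a saddle point matrix under augmented block diagonal preconditioning. The assumptions are theirs: the (1,1) block and the weight matrix are symmetric positive semidefinite, the augmented block is positive definite, and the constraint block has full column rank. One block row operation and one Schur complement give the characteristic polynomial in factored form. The eigenvalue intervals and the multiplicities of $\pm1$ are then read off from the factors.

**Key words.** saddle point linear systems, augmented Lagrangian, block preconditioning, characteristic polynomial

**AMS subject classifications.** 65F10, 15A18

## 1. Introduction

Let

$$
\mathcal H=\begin{pmatrix}A&B\\ B^T&0\end{pmatrix} \tag{1.1}
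$$

be a real saddle point matrix, in which $A$ is $n\times n$ and symmetric positive semidefinite, and $B$ is $n\times m$ with full column rank. The rank condition holds whenever $\mathcal H$ is nonsingular.

When $A$ is singular, the Schur complement $B^TA^{-1}B$ is unavailable. A standard remedy [2, 3] is to add $BW$ times the second block row of the system to the first, which replaces $A$ by $A+BWB^T$. We take $W$ to be an $m\times m$ symmetric positive semidefinite matrix, possibly singular, for which this augmented block is positive definite. Set

$$
M=A+BWB^T,\qquad S=B^TM^{-1}B,\qquad \mathcal M=\begin{pmatrix}M&0\\0&S\end{pmatrix}. \tag{1.2}
$$

Then $S$ and $\mathcal M$ are positive definite as well. These assumptions are in force throughout.

Golub, Greif, and Varah [4, Theorem 2.5] proved that the eigenvalues of $\mathcal M^{-1}\mathcal H$ lie in two intervals that do not depend on $A$, $B$, or $W$, and they determined the multiplicities of the eigenvalues $\pm1$. Our aim is a simpler proof of this theorem in its full generality. The idea is to apply the augmenting row operation to the pencil $\nu\mathcal M-\mathcal H$. The leading block then becomes $(\nu-1)M$, and eliminating this block reproduces $S$.

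Section 2 reviews the earlier arguments and gives the proof. Section 3 contains two examples, and section 4 a brief summary.

## 2. The block diagonal preconditioner

For positive definite $A$ and $W=0$, the preconditioner is that of Murphy, Golub, and Wathen [6], and the only possible eigenvalues are $1$ and $(1\pm\sqrt5)/2$. For general $W$, some of the bounds follow from an estimate of Rusten and Winther [7], as is noted in [4], but this does not give the whole theorem.

The proof in [4] eliminates the second block of unknowns and rescales by $M^{1/2}$. This leads to a quadratic eigenvalue problem involving $K=M^{-1/2}AM^{-1/2}$ and an orthogonal projector. The two matrices are shown to commute, the eigenvectors of $K$ are sorted into three classes, and the quadratic problem is solved on common eigenvectors. Bradley and Greif [1, Theorem 9] treat the case $\operatorname{rank}(W)=\operatorname{nullity}(A)$ by means of block inverse formulas and a pair of commuting projectors. A generalization of the preconditioner is studied in [9]; we have seen only the abstract of that note and cannot compare its method with ours.

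Two of our ingredients are borrowed. The scalar equation $\nu^2-\mu\nu-1=0$ and the estimate of its roots come from [4]. Eliminating the first block of unknowns is familiar when the preconditioner contains the exact (1,1) block; see, for example, Southworth and Olivier [8]. The row operation is what makes that elimination work here, although $M\ne A$.

We use no result from these papers. Besides the spectral theorem for self-adjoint matrices, we need two textbook facts [5, section 0.8.5 and Theorem 1.3.22]:

**(a)** If $E$ is nonsingular and $H$ is square, then $\det\left(\begin{smallmatrix}E&F\\G&H\end{smallmatrix}\right)=\det E\,\det(H-GE^{-1}F)$.

**(b)** If $U$ is $n\times m$ and $V$ is $m\times n$, then $UV$ and $VU$ have the same nonzero eigenvalues, with the same multiplicities.

All multiplicities are algebraic.

### 2.1. The spectrum of the preconditioned matrix

**PROPOSITION 2.1.** *Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $I-WS$. Then*

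$$
\det(\nu I-\mathcal M^{-1}\mathcal H)=(\nu-1)^{n-m}\prod_{i=1}^m(\nu^2-\mu_i\nu-1). \tag{2.1}
$$

*Proof.* Both sides are polynomials, so we may assume $\nu\neq1$. Adding $BW$ times the second block row to the first gives

$$
\det(\nu\mathcal M-\mathcal H)
=\det\begin{pmatrix}(\nu-1)M+BWB^T&-B\\-B^T&\nu S\end{pmatrix}
=\det\begin{pmatrix}(\nu-1)M&B(\nu WS-I)\\-B^T&\nu S\end{pmatrix}.
$$

Since $B^TM^{-1}B=S$, the Schur complement of $(\nu-1)M$ in the last matrix is

$$
\nu S+\frac{S(\nu WS-I)}{\nu-1}=\frac{S}{\nu-1}\,\bigl[(\nu^2-1)I-\nu(I-WS)\bigr].
$$

Apply (a) and divide by $\det\mathcal M=\det M\det S$. ∎

**THEOREM 2.2** (Golub, Greif, and Varah). *Let $A$ and $W$ be symmetric positive semidefinite, let $B$ have full column rank, and let $M=A+BWB^T$ be positive definite. Then every eigenvalue of $\mathcal M^{-1}\mathcal H$ lies in*

$$
\left[-1,\frac{1-\sqrt5}{2}\right]\cup\left[1,\frac{1+\sqrt5}{2}\right].
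$$

*With $k=\operatorname{nullity}(A)$, the multiplicity of $1$ is exactly $n-m+k$, and that of $-1$ is exactly $k$.*

*Proof.* We have

$$
WS=(WB^T)(M^{-1}B),\qquad (M^{-1}B)(WB^T)=I-M^{-1}A .
$$

By (b), the $\mu_i$ different from $1$ are therefore the eigenvalues of $M^{-1}A$ different from $1$, with the same multiplicities. The matrix $M^{-1}A$ is self-adjoint in the inner product $x^TMy$, its null space is that of $A$, and $0\le x^TAx\le x^TMx$ for all $x$. Hence every $\mu_i$ lies in $[0,1]$, and exactly $k$ of them are zero.

The roots of $\nu^2-\mu\nu-1$ are $t=\frac12\bigl(\mu+\sqrt{\mu^2+4}\bigr)$ and $-1/t$. As $\mu$ goes from $0$ to $1$, the first increases strictly from $1$ to $(1+\sqrt5)/2$, and the second from $-1$ to $(1-\sqrt5)/2$. All the assertions now follow from (2.1). ∎

### 2.2. Further consequences of the factorization

The proof of the theorem is complete. Formula (2.1) also gives the multiplicities at the other two endpoints.

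**COROLLARY 2.3.** *Under the assumptions of Theorem 2.2, let $r=\operatorname{rank}(W)$. Then each of $(1\pm\sqrt5)/2$ has multiplicity $m-r$, and the interior of each of the two intervals contains exactly $r-k$ eigenvalues, counted with multiplicity.*

*Proof.* The matrix $WS$ has rank $r$ and is self-adjoint in the inner product $x^TSy$. So exactly $m-r$ of the $\mu_i$ equal $1$. Since exactly $k$ are zero, the remaining $r-k$ lie in $(0,1)$. Now use the description of the roots in the preceding proof. ∎

When $r=k$, no eigenvalue is interior, and we recover [1, Theorem 9]. When $r=k=0$, we recover the spectrum found in [6] for positive definite $A$.

Neither symmetry nor definiteness was used in proving Proposition 2.1. It therefore holds for arbitrary $A$ and $W$, and with $B^T$ replaced everywhere by any $m\times n$ matrix, provided that $M$ and $S$ are nonsingular.

## 3. Examples

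*Example 3.1.* Choose any $\mu_1,\dots,\mu_m\in[0,1]$, put $D=\operatorname{diag}(\mu_i)$, and take

$$
A=\begin{pmatrix}D&0\\0&I_{n-m}\end{pmatrix},\qquad B=\begin{pmatrix}I_m\\0\end{pmatrix},\qquad W=I_m-D .
$$

Then $M=I_n$, $S=I_m$, and $I-WS=D$. Thus every polynomial of the form (2.1) with $\mu_i\in[0,1]$ occurs, and neither interval in Theorem 2.2 can be shortened.

*Example 3.2.* In Example 3.1, let some $\mu_i$ equal $1$, so that $W$ is singular. The matrix $K=M^{-1/2}AM^{-1/2}=A$ then has the eigenvalue $1$ with multiplicity $n-\operatorname{rank}(W)>n-m$. The classification in [4, Theorem 2.4] lists $n-m$ such eigenvalues, so it needs a small adjustment for singular $W$. The statement of the main theorem is unaffected, and the proof in section 2.1 covers singular and nonsingular $W$ alike.

## 4. Conclusions

For positive semidefinite $A$ and $W$, with $A+BWB^T$ positive definite and $B$ of full column rank, the theorem of Golub, Greif, and Varah follows from the single determinant identity (2.1). The rescaled quadratic eigenvalue problem, the projector, the commutation lemma, and the classification of eigenvectors are all avoided. The argument relies on the second block of the preconditioner being exactly $B^TM^{-1}B$, and we make no claim about inexact versions.

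## REFERENCES

[1] S. Bradley and C. Greif, *Augmentation-based preconditioners for saddle-point systems with singular leading blocks*, Electron. Trans. Numer. Anal., 60 (2024), pp. 221–237. Theorem numbers refer to arXiv:2206.13624.

[2] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, Chichester, UK, 1987.

[3] G. H. Golub and C. Greif, *On solving block-structured indefinite linear systems*, SIAM J. Sci. Comput., 24 (2003), pp. 2076–2092.

[4] G. H. Golub, C. Greif, and J. M. Varah, *An algebraic analysis of a block diagonal preconditioner for saddle point systems*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 779–792.

[5] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, Cambridge, UK, 2013.

[6] M. F. Murphy, G. H. Golub, and A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM J. Sci. Comput., 21 (2000), pp. 1969–1972.

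[7] T. Rusten and R. Winther, *A preconditioned iterative method for saddlepoint problems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 887–904.

[8] B. S. Southworth and S. Olivier, *A note on $2\times2$ block-diagonal preconditioning*, arXiv:2001.00711, 2020.

[9] Note on augmentation block Schur complement preconditioners, Numer. Algorithms, DOI 10.1007/s11075-011-9504-3.
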